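\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\HH}{\mathcal{H}}

\title{\bf Agreement and Disagreement in Symmetric Gossip with Constant Weights:
A Short Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized gossip with attraction, neglect and repulsion is studied on a connected
network, for symmetric updates with constant weights. Shi, Johansson and Johansson
found a critical measure $D_0$ for this model. The nodes reach agreement almost surely
if $D_0<0$. From any initial state outside consensus, the mean-square deviation from
the average stays constant if $D_0=0$ and diverges if $D_0>0$. Under a further
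condition the states diverge almost surely. We give a short proof of all four
statements. Each meeting multiplies the squared deviation by a convex combination of
one and an independent random gain. Almost sure agreement and almost sure divergence
then follow from the same estimate, applied to the first power and to a negative power
of the squared deviation. No law of large numbers or martingale theorem is needed.
Provided that the attraction weight is not $1/2$, the proof gives almost sure
divergence under a weaker condition than the original one, which does not involve the
graph. The divergence in expectation for $D_0>0$ has to be understood in mean square:
a three-node example refutes the first-moment version stated in the original paper.
\end{abstract}

\noindent{\bf Keywords:} Gossip algorithms, Consensus, Repulsion, Almost sure
divergence, Negative moments

\section{Introduction}

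\subsection{Motivation}
Gossip algorithms let a network compute an average through meetings of two nodes at a
time. A fault, an attack or plain antagonism can reverse an update, so that a meeting
pushes the two values apart. One would like to know how frequent and how strong such
reversals can be before agreement is lost.

Shi, Johansson and Johansson \cite{sjj} introduced a model for this question. Their
main result, Theorem~5 of \cite{sjj}, treats symmetric updates with constant weights on
a connected network, and describes the evolution in terms of a single number $D_0$.
Three of its four parts rest on a second-moment calculation. The fourth, on almost sure
(a.s.) divergence, has a separate and much longer proof. The aim of this paper is to
show that no separate argument is needed. Divergence of the states is convergence to
zero of a negative power of their squared deviation, and that power obeys the same
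estimate as the squared deviation itself.

\subsection{Related Work}
The meeting process, and its analysis by the second moment and the spectral gap, are
due to Boyd et al.\ \cite{boyd}. The calculation was extended to repulsive updates in
\cite{sjj}. Our treatment of the second moment is that calculation in scalar form.

The argument for a.s.\ divergence in \cite[Proposition~5]{sjj} considers the ratios of
successive squared deviations. It bounds their mean, their smallest value and their
largest value, deduces a tail estimate with a free parameter, and turns that into a
bound on the expected logarithm. It ends with a contradiction based on the strong law
of large numbers, which is needed there for dependent variables. Later papers give
a.s.\ divergence conditions for networks with fixed attractive and repulsive links
\cite{links,beliefs} and for sampled-data consensus \cite{wu}; see \cite{survey} for a
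survey. The proof in \cite{links}, for example, groups the meetings into blocks, builds
a comparison sequence, and again uses the strong law. It is also observed in
\cite{links} that repulsion makes the usual notions of convergence inequivalent. We
know of no earlier simplification of Theorem~5 of \cite{sjj}.

Negative moments are a classical tool for proving instability, see Khasminskii
\cite{khas}. The relation between moments of small order and logarithmic growth was
developed by Arnold \cite{arnold} and, for jump linear systems, by Fang, Loparo and
Feng \cite{fang}. The closest use of this idea that we know is by Lanchier and Mercer
\cite[Lemma~7]{lm}. For a Deffuant model with repulsion on the integers, they bound a
tracked opinion gap from below by a scalar process, and find a negative power of that
process which is a supermartingale. We choose the exponent as they do, by
differentiation. What we add is that, in the model of \cite{sjj}, convexity lets one
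apply the negative power directly to the squared deviation of the whole network.

\subsection{Main Contribution}
We prove the four parts of \cite[Theorem~5]{sjj} from one identity, the convexity of a
power function, and a geometric series. The standing assumptions are those of that
theorem: a weakly connected graph, symmetric updates and constant weights. The
divergence statements are obtained for every initial state outside consensus. For
a.s.\ divergence we keep the requirement that the attraction weight differs from $1/2$.
We replace the remaining hypothesis by a weaker one that is free of the graph, and
obtain a limit in place of an upper limit.

One statement needs care. Part (ii) of the original theorem asserts divergence ``in
expectation'' when $D_0>0$. Its proof concerns the expected \emph{squared} deviation,
as do part (iii) and the simulations in \cite{sjj}, and this is the version we prove.
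However, \cite[Proposition~4]{sjj} spells the phrase out as divergence of the expected
\emph{range} of the states. That version is false. We give a counterexample, and a
stronger hypothesis under which it holds.

\subsection{Outline}
Section~2 fixes the model and the notation. Section~3 contains the entire proof of the
theorem. Section~4, on which the proof does not depend, deals with the expected range
and compares the conditions in an example. Section~5 concludes.

\section{Problem Definition}
This section recalls the model of \cite{sjj} in the case covered by the theorem.

\subsection{Node Pair Selection}
There are $n\geq3$ nodes, and node $i$ holds a real value $x_i(k)$ at time
$k=0,1,\dots$. The initial state $x(0)$ is deterministic. Let $A=[a_{ij}]$ be a
nonnegative $n\times n$ matrix with unit row sums. At each time one ordered pair is
selected, the pair $(i,j)$ having probability $a_{ij}/n$.

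\vspace{2mm}
\noindent{\bf A1.} {\em (Connectivity)} The undirected graph that joins $i$ and $j$
whenever $a_{ij}+a_{ji}>0$ is connected.
\vspace{2mm}

Let $D$ be the diagonal matrix with entries $d_i=\sum_j(a_{ij}+a_{ji})$, and let
$\lambda_2^\ast$ be the second smallest eigenvalue of the Laplacian $D-(A+A^T)$. The
quadratic form of this matrix is $\sum_{i,j}a_{ij}(y_i-y_j)^2$, which under {\bf A1}
vanishes only on constant vectors. Hence $\lambda_2^\ast>0$, and
\begin{equation}\label{gap}
\sum_{i,j}a_{ij}(y_i-y_j)^2\geq\lambda_2^\ast\sum_i y_i^2
\qquad\text{whenever }\sum_i y_i=0.
\end{equation}

\subsection{State Evolution}
Fix weights $T\in[0,1]$ and $S>0$, and probabilities $\alpha,\beta,\gamma$ with sum
one. Let $\xi_k$ equal $-T$ ({\it attraction}), $0$ ({\it neglect}) or $S$
({\it repulsion}) with probabilities $\alpha$, $\beta$ and $\gamma$, respectively. All
the variables $\xi_k$ and all the selected pairs are mutually independent.

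\vspace{2mm}
\noindent{\bf A2.} {\em (Symmetric Update with Constant Weights)} If $(i,j)$ is
selected at time $k$, then
\begin{align*}
x_i(k+1)&=x_i(k)+\xi_k\big(x_i(k)-x_j(k)\big),\\
x_j(k+1)&=x_j(k)+\xi_k\big(x_j(k)-x_i(k)\big),
\end{align*}
and all other values are unchanged.
\vspace{2mm}

This is assumption A5 of \cite{sjj} with $T_k\equiv T$ and $S_k\equiv S$. The model is
homogeneous in time, so nothing is lost by starting at time zero.

\subsection{Problem}
The updates preserve the average $x_{\rm ave}$ of the values. Disagreement is measured
by the range and by the squared deviation,
\[
\HH(k)=\max_i x_i(k)-\min_i x_i(k),\qquad
L(k)=\sum_i\big(x_i(k)-x_{\rm ave}\big)^2 .
\]
They satisfy
\begin{equation}\label{compare}
\tfrac12\HH(k)^2\leq L(k)\leq n\HH(k)^2 .
\end{equation}
We have $L(0)>0$ unless all the initial values coincide, and in particular for almost
all initial states.

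\begin{defn}
The network {\em agrees a.s.} if $\HH(k)\to0$ a.s., and {\em diverges a.s.} if
$\HH(k)\to\infty$ a.s. It {\em diverges in mean square} if $\E[\HH(k)^2]\to\infty$.
\end{defn}

By (\ref{compare}), these properties are equivalent to $L(k)\to0$ a.s.,
$L(k)\to\infty$ a.s., and $\E[L(k)]\to\infty$, respectively. The problem is to relate
them to the critical measure
\[
D_0=\gamma S(1+S)-\alpha T(1-T).
\]

\section{Attraction vs.\ Repulsion}
In this section we compute the effect of one meeting, derive one moment estimate, and
read off the theorem.

\subsection{A Single Meeting}
A meeting multiplies the squared difference of the selected pair by the gain
\[
W_k=(1+2\xi_k)^2 .
\]
Write $W$ for a variable with the same law, and note that $\E[W]=1+4D_0$. If $(i,j)$ is
the pair selected at time $k$, the share of $L(k)$ exposed to this gain is
\[
u_k=\frac{\big(x_i(k)-x_j(k)\big)^2}{2L(k)},
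\]
where we put $u_k=1$ if $L(k)=0$. By construction, $W_k$ is independent of
$(x(k),u_k)$.

\begin{lem}\label{step}
Assume {\bf A1} and {\bf A2}, and let $\mu=\lambda_2^\ast/(2n)$. Then $0<\mu\leq1$,
$0\leq u_k\leq1$, $\E[u_k\,|\,x(k)]\geq\mu$, and
\begin{equation}\label{identity}
L(k+1)=(1-u_k+u_kW_k)\,L(k).
\end{equation}
\end{lem}
{\it Proof.} Consider any state with $L(k)>0$, and put $y_m=x_m(k)-x_{\rm ave}$. If
$i=j$, then $u_k=0$ and nothing moves. Otherwise the selected pair contributes
\[
y_i^2+y_j^2=\tfrac12(y_i+y_j)^2+\tfrac12(y_i-y_j)^2
\]
to $L(k)$. The last term is $u_kL(k)$, so $u_k\leq1$. The update multiplies this term
by $W_k$ and preserves the rest of $L(k)$, which is (\ref{identity}). By (\ref{gap}),
\[
\E[u_k\,|\,x(k)]=\frac{1}{2nL(k)}\sum_{i,j}a_{ij}(y_i-y_j)^2\geq\mu .
\]
In particular $\mu\leq1$, and the case $L(k)=0$ is then trivial. \hfill$\square$

\vspace{2mm}
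The next estimate gives agreement when $q=1$ and divergence when $q<0$.

\begin{prop}\label{moment}
Assume {\bf A1} and {\bf A2}. Let either $q=1$, or else $q<0$, $T\neq1/2$ and $L(0)>0$.
If $\E[W^q]<1$, then $L(k)^q\to0$ a.s.
\end{prop}
{\it Proof.} In the case $q<0$ every $W_k$ is positive, and so is every $L(k)$ by
(\ref{identity}). Each $L(k)$ takes finitely many values, so $\E[L(k)^q]$ is finite.
Since $t\mapsto t^q$ is convex, (\ref{identity}) gives
\[
L(k+1)^q\leq\big(1-u_k+u_kW_k^q\big)L(k)^q .
\]
Put $\delta=1-\E[W^q]\in(0,1]$. The independence of $W_k$ and Lemma~\ref{step} yield
\[
\E[L(k+1)^q]\leq\E[L(k)^q]-\delta\,\E[u_kL(k)^q]\leq(1-\mu\delta)\,\E[L(k)^q].
\]
Thus $\sum_kL(k)^q$ has finite expectation. It is therefore a.s.\ finite, and its terms
tend to zero. \hfill$\square$

\subsection{The Critical Measure}
We now obtain Theorem~5 of \cite{sjj}, with part (ii) in mean square and with a weaker
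hypothesis in part (iv). The original hypothesis of part (iv) is (\ref{old}).

\begin{thm}\label{main}
Assume {\bf A1} and {\bf A2}.
\begin{itemize}
\item[(i)] If $D_0<0$, the network agrees a.s.\ from every initial state.
\item[(ii)] If $D_0>0$ and $L(0)>0$, the network diverges in mean square.
\item[(iii)] If $D_0=0$, then $\E[L(k)]=L(0)$ for all $k$.
\item[(iv)] Let $T\neq1/2$ and $L(0)>0$. The network diverges a.s.\ if
\begin{equation}\label{new}
(1+2S)^{\gamma}\,|1-2T|^{\alpha}>1 .
\end{equation}
In particular, it does so if for some $\tau\in(0,1)$
\begin{equation}\label{old}
\big(1+4\tau(S^2+S)\big)^{p^\ast}|1-2T|^{2\alpha}>1,\qquad
p^\ast=\frac{2D_0\lambda_2^\ast-n\gamma\big(1+4\tau(S^2+S)\big)}{4n(1-\tau)(S^2+S)} .
\end{equation}
\end{itemize}
\end{thm}
{\it Proof.} (i) Since $\E[W]=1+4D_0<1$, Proposition~\ref{moment} applies with $q=1$.

(ii), (iii) Taking expectations in (\ref{identity}) gives
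\[
\E[L(k+1)]=\E[L(k)]+4D_0\,\E[u_kL(k)] .
\]
The right side equals $\E[L(k)]$ if $D_0=0$, and is at least $(1+4\mu D_0)\E[L(k)]$ if
$D_0>0$.

(iv) Condition (\ref{new}) says that $\E[\log W]>0$. At $q=0$ the function
$q\mapsto\E[W^q]$ has value $1$ and derivative $\E[\log W]$, so $\E[W^q]<1$ for some
$q<0$. Proposition~\ref{moment} gives $L(k)^q\to0$, that is, $L(k)\to\infty$ a.s.

To see that (\ref{old}) implies (\ref{new}), put $s=4(S^2+S)$. Since
$4D_0\leq\gamma s$ and $0<\mu\leq1$,
\begin{equation}\label{pstar}
p^\ast=\frac{4\mu D_0-\gamma(1+\tau s)}{(1-\tau)s}
\leq\gamma\,\frac{\mu-\tau}{1-\tau}\leq\gamma .
\end{equation}
Hence $(1+\tau s)^{p^\ast}\leq(1+s)^\gamma=(1+2S)^{2\gamma}$, and the left side of
(\ref{old}) is at most the square of the left side of (\ref{new}). \hfill$\square$

\begin{remark}
The graph enters only through $\mu$, which affects the rates in the proof but not their
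signs. This is why neither $D_0$ nor condition (\ref{new}) depends on the topology or
on the number of nodes.
\end{remark}

\section{First Moment vs.\ Second Moment}
This section explains why part (ii) is stated in mean square, and compares the
divergence conditions.

\subsection{An Impossibility Result}
According to \cite[Proposition~4 and Theorem~5(ii)]{sjj}, $D_0>0$ should imply
$\E[\HH(k)]\to\infty$ for almost all initial states. The argument given there shows
growth of $\E[L(k)]$, which does not imply growth of $\E[\sqrt{L(k)}]$. The following
example shows that the gap cannot be filled.

\begin{prop}\label{counter}
Assume {\bf A2}. Let $n=3$, $a_{ij}=1/2$ for $i\neq j$, $T=3/7$, $S=3$ and
$(\alpha,\beta,\gamma)=(19/20,\,0,\,1/20)$. Then $D_0=18/49>0$, but from every initial
state $\E[\HH(k)]\to0$ and the network agrees a.s.
\end{prop}
{\it Proof.} We have $D_0=\frac{12}{20}-\frac{19}{20}\cdot\frac{12}{49}=\frac{18}{49}$.
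The three unordered pairs are equally likely, and
$\sum_{i<j}(x_i(k)-x_j(k))^2=3L(k)$. So $\E[u_k\,|\,x(k)]=1/2$ whenever $L(k)>0$. Apply
Jensen's inequality to the square root of (\ref{identity}), conditionally on $x(k)$ and
$W_k$. As $W$ equals $1/49$ under attraction and $49$ under repulsion,
\[
\E\big[\sqrt{L(k+1)}\big]\leq\E\Big[\sqrt{\tfrac{1+W}{2}}\,\Big]\,\E\big[\sqrt{L(k)}\big],
\qquad
\E\Big[\sqrt{\tfrac{1+W}{2}}\,\Big]=\frac{19}{20}\cdot\frac57+\frac1{20}\cdot5=\frac{13}{14}.
\]
By (\ref{compare}), $\E[\HH(k)]\leq\sqrt{2L(0)}\,(13/14)^k$. This bound is summable, so
also $\HH(k)\to0$ a.s. \hfill$\square$

\subsection{Divergence of the Expected Range}
The first-moment statement becomes true once $\E[W]>1$ is replaced by
$\E[\sqrt W]>1$.

\begin{prop}\label{first}
Assume {\bf A1} and {\bf A2}. If $\gamma S>\alpha\min\{T,1-T\}$ and $L(0)>0$, then
$\E[\HH(k)]\to\infty$.
\end{prop}
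{\it Proof.} Put $\eta=\E[\sqrt W]-1=2\big(\gamma S-\alpha\min\{T,1-T\}\big)>0$. By
(\ref{identity}) and concavity,
\[
\sqrt{L(k+1)}\geq\big(1-u_k+u_k\sqrt{W_k}\big)\sqrt{L(k)} .
\]
Lemma~\ref{step} and the independence of $W_k$ give
$\E[\sqrt{L(k+1)}]\geq(1+\mu\eta)\E[\sqrt{L(k)}]$. Now use (\ref{compare}).
\hfill$\square$

\subsection{Numerical Example}
The simulations in \cite{sjj} use a connected four-node network with
$\alpha=\beta=\gamma=1/3$ and $T=1/4$. For these parameters and $L(0)>0$, the results
above give the following sufficient conditions.
\begin{center}
\begin{tabular}{lll}
\hline
Behavior & Condition & Source\\
\hline
a.s.\ agreement & $S<(\sqrt7-2)/4\approx0.16$ & Theorem~\ref{main}(i)\\
mean-square divergence & $S>(\sqrt7-2)/4$ & Theorem~\ref{main}(ii)\\
$\E[\HH(k)]\to\infty$ & $S>1/4$ & Proposition~\ref{first}\\
a.s.\ divergence & $S>1/2$ & Theorem~\ref{main}(iv)\\
\hline
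\end{tabular}
\end{center}
By contrast, (\ref{old}) cannot hold here unless $S>7/2$. Indeed, the Laplacian has
trace at most $8$, so $\lambda_2^\ast\leq8/3$ and $\mu\leq1/3$. Then (\ref{pstar})
gives $p^\ast\leq\gamma\mu\leq1/9$, and (\ref{old}) forces $(1+2S)^{2/9}>2^{2/3}$. Thus
(\ref{new}) is a strictly weaker hypothesis than (\ref{old}).

\section{Conclusions}
For symmetric gossip with constant weights on a connected network, a meeting multiplies
a share of the squared deviation by an independent gain, and the conditional mean of
that share is bounded away from zero. This fact gives the mean-square threshold of
\cite{sjj} and, through one convexity estimate, both of its almost sure statements. The
sign of $D_0$ decides the mean-square behavior, but $D_0>0$ alone forces neither
first-moment nor almost sure divergence. We have not determined the exact almost sure
threshold, and we have not treated the results of \cite{sjj} on time-varying weights or
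asymmetric updates.

\end{document}
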